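\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\xs}{x^\star}
\newcommand{\xh}{\widehat{x}}
\newcommand{\xo}{x^\circ}

\title{A Short Proof of the Exact Label Recovery Threshold\\ in Euclidean Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Gaudio, Guan, Niu, and Wei that locates the threshold for exact label recovery in the Geometric Hidden Community Model. We prove both directions, in every dimension and for any number of communities, and we retain the linear running time. Earlier proofs of achievability show that an initial block is labeled without error, and then follow the errors from block to block by conditioning on the algorithm's history. We replace both steps by one union bound over all local labelings, after which the error analysis of the first phase is deterministic. The argument also needs fewer hypotheses: the bounded likelihood ratio assumption can be removed in all dimensions, and the distinctness assumption in dimension two and higher.
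\end{abstract}

\section{Introduction}
In a hidden community problem, each vertex carries an unknown label, and pairs of vertices produce noisy observations whose laws depend on the two labels. The standard example is the Stochastic Block Model (SBM) \cite{HLL}, for which Abbe and Sandon \cite{AS} showed that exact recovery is governed by a Chernoff--Hellinger (CH) divergence. Sankararaman and Baccelli \cite{SB} proposed a geometric version in which only nearby vertices interact. Its threshold for two symmetric communities follows from the impossibility result of Abbe, Baccelli, and Sankararaman \cite{ABS} and the algorithm of Gaudio, Niu, and Wei \cite{GNW}.

\subsection{The GHCM}
Gaudio, Guan, Niu, and Wei \cite{GGNW} introduced the \emph{Geometric Hidden Community Model} (GHCM), which allows any number of communities and general observations, and determined its threshold. Their algorithm cuts space into blocks. Phase I labels an initial set of vertices by exhaustive search and propagates labels from block to block. Phase II corrects the remaining mistakes.

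Most of the work in their proof concerns Phase I. The initial set is shown to be labeled exactly, through an auxiliary restricted likelihood estimator and separate arguments for labelings near to and far from the truth. Propagation is analyzed conditionally on the error pattern in the preceding block. Both analyses are then redone for a disconnected one-dimensional regime, and adapted once more for Gaussian observations.

\subsection{A Uniform Likelihood Bound}
Two blocks hold $O(\log n)$ vertices, so they have only polynomially many subsets and labelings. A union bound therefore shows that \emph{every} local labeling satisfies
\[
\text{log-likelihood lost against the truth}\ \ge\ c\cdot\#\{\text{pairs assigned a wrong law}\}-C\log n .
\]
This is Lemma~\ref{lem:uniform}. It applies to whichever labelings the algorithm produces, in whatever order, so we never condition on the algorithm. Applied inside one block, it shows that exhaustive search makes $O(\sqrt{\log n})$ mistakes. Applied between two blocks, it shows that propagation preserves this bound. Phase II tolerates that many mistakes, so the initial block need not be labeled exactly. The same two applications cover the disconnected regime.

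\subsection{Further Related Work}
\paragraph*{Later work on the GHCM}
Gaudio and Guan \cite{GG} removed the distinctness assumption for two communities and $d\ge2$, relying on the initialization, connectivity, and refinement results of \cite{GGNW}. Gaudio and Jin \cite{GJ} extended the proof of \cite{GGNW} to distance-dependent observations. Closest to this paper is the work of Hoeneveld, Otto, and Sala \cite{HOS}, also in the distance-dependent setting. In the model studied here, their theorem reaches the threshold for $d\ge2$ in polynomial time, assuming bounded likelihood ratios and that no inter-community law equals an intra-community law. All three papers keep the exact initialization and the conditional analysis of propagation.

\paragraph*{Sources of the ideas used here}
Our contribution is the analysis; the algorithm is assembled from known parts. The block scheme comes from \cite{GNW,GGNW} (see also \cite{CKST}), and refinement from \cite{AS,MNS}. Letting the estimated labels steer the exploration is due to \cite{GG}. Witnesses, and propagation from blocks with enough estimated witnesses, appear in \cite{HOS}. Uniform likelihood bounds are familiar for the SBM \cite{BC}. Our way of extracting a permutation in Lemma~\ref{lem:initial} is close to the high-discrepancy argument of \cite{GGNW}, which follows \cite{DGMS}. The use of the two extreme points of a component is classical for random geometric graphs \cite{Penrose}. The obstructions behind impossibility, namely single-vertex flips and gaps on the circle, are those of \cite{ABS,GGNW}.

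\subsection{Notation and Organization}
We write $L=\log n$, and $\nu_d$ for the volume of the unit ball in $\mathbb{R}^d$. Constants depend only on the model parameters, and $n$ is always large. An event holds \emph{with high probability} if its probability tends to $1$. Integrals are taken against a common dominating measure, so they are sums in the discrete case.

\paragraph*{Organization}
Section~\ref{sec:model} states the results and Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:outline} outlines the proofs, and Section~\ref{sec:disc} discusses what remains. Full proofs are in Appendices~\ref{app:imp}--\ref{app:general}. Apart from elementary probability, they use only the Mecke equation and Chernoff's theorem on testing between two distributions.

\section{Models and Main Results}\label{sec:model}
\subsection{Geometric Hidden Community Model}
\begin{definition}[GHCM \cite{GGNW}]
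Fix $\lambda>0$, a dimension $d\ge1$, a set $Z$ of $k\ge2$ labels, and a prior $\pi$ on $Z$ with $\pi_{\min}=\min_i\pi_i>0$. Fix laws $P_{ij}=P_{ji}$ with densities or mass functions $p_{ij}$, for $i,j\in Z$.
\begin{enumerate}
\item The vertex set $V$ is a Poisson process of intensity $\lambda$ on the $d$-dimensional torus of side $n^{1/d}$.
\item The labels $\xs(u)$, $u\in V$, are independent with law $\pi$.
\item Distinct vertices are \emph{mutually visible}, written $u\sim v$, if their distance is at most $L^{1/d}$. Given the locations and labels, each such unordered pair independently produces $Y_{uv}\sim P_{\xs(u),\xs(v)}$.
\end{enumerate}
\end{definition}
An estimator sees the locations and observations, and knows the parameters. We put $\cN(u)=\{v\in V:v\sim u\}$, and we use the same density for equal laws.

\subsection{Fundamental Limits for Exact Recovery}
A permutation $\omega$ of $Z$ is \emph{permissible} if $\pi_{\omega(i)}=\pi_i$ and $P_{\omega(i),\omega(j)}=P_{ij}$ for all $i,j$. These permutations form a group $\Omega_{\pi,P}$. An estimator \emph{succeeds} if it outputs $\omega\circ\xs$ for some $\omega\in\Omega_{\pi,P}$, and it achieves \emph{exact recovery} if it succeeds with high probability. With $\theta_i=(p_{ir})_{r\in Z}$, define
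\begin{equation}\label{eq:CH}
D_+(\theta_i,\theta_j)=1-\inf_{0<t<1}\sum_{r\in Z}\pi_r\int p_{ir}^{\,t}\,p_{jr}^{1-t},
\qquad I=\lambda\nu_d\min_{i\ne j}D_+(\theta_i,\theta_j).
\end{equation}
Allowing $t\in\{0,1\}$, as in \cite{GGNW}, does not change the infimum.

\begin{theorem}[Impossibility]\label{thm:imp}
Every estimator succeeds with probability $o(1)$ if
\textup{(a)} $I<1$, or \textup{(b)} $d=1$, $\lambda<1$, and $|\Omega_{\pi,P}|\ge2$.
\end{theorem}

The positive result of \cite{GGNW} involves three assumptions.
\begin{assumption}[Bounded likelihood ratios]\label{as:bdd}
For some $\eta>0$, we have $p_{ij}\le e^{\eta}p_{ab}$ for all $i,j,a,b$.
\end{assumption}
\begin{assumption}[Distinctness]\label{as:dist}
$P_{ir}\ne P_{jr}$ for all $r$ and all $i\ne j$.
\end{assumption}
\begin{assumption}[Strong distinctness]\label{as:strong}
$P_{ij}\ne P_{ab}$ whenever $\{i,j\}\ne\{a,b\}$.
\end{assumption}
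Assumption~\ref{as:strong} implies Assumption~\ref{as:dist}, and also that $|\Omega_{\pi,P}|=1$.

\begin{theorem}[Achievability]\label{thm:ach}
Suppose that $I>1$, that Assumption~\ref{as:bdd} holds, and that either
\begin{enumerate}
\item[\textup{(1)}] $d\ge2$; or
\item[\textup{(2)}] $d=1$, $\lambda>1$, and Assumption~\ref{as:dist} holds; or
\item[\textup{(3)}] $d=1$ and Assumption~\ref{as:strong} holds.
\end{enumerate}
Then Algorithm~\ref{alg} achieves exact recovery, and with high probability it runs in time $O(n\log n)$.
\end{theorem}

These two theorems contain the main result of \cite{GGNW}, where case (1) also requires Assumption~\ref{as:dist}. A short reduction removes Assumption~\ref{as:bdd} as well. This was known for Gaussian laws \cite{GGNW}, and is listed as open for general laws in \cite{HOS}.

\begin{corollary}\label{cor}
If $I>1$ and one of \textup{(1)--(3)} holds, then exact recovery is achievable without Assumption~\ref{as:bdd}. The running time remains $O(n\log n)$ if each $P_{ij}$ can be sampled in constant time.
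\end{corollary}

\section{Exact Recovery Algorithm}\label{sec:alg}
We assume the hypotheses of Theorem~\ref{thm:ach} in this section and in Appendices~\ref{app:conn}--\ref{app:exact}.

\paragraph*{Witnesses}
A label $r$ is a \emph{witness} for $i\ne j$ if $P_{ir}\ne P_{jr}$. Let
\[
w=\min_{i\ne j}\sum_{r:\,P_{ir}\ne P_{jr}}\pi_r .
\]
A non-witness $r$ contributes exactly $\pi_r$ to the sum in \eqref{eq:CH}, so $\lambda\nu_dw\ge I>1$. In particular, the rows of $P$ are distinct. In cases (2) and (3), every label is a witness for every pair, and $w=1$.

\paragraph*{Blocks}
For $h>0$, let $J=\{\xi\in\Z^d\setminus\{0\}:\|\xi\|_2+\sqrt d\le1/h\}$, $K=|J|$, and $\chi=h^d$. As $h\to0$ we have $\chi K\to\nu_d$, and $\nu_1=2$. We may therefore fix $h$ so that $J$ contains the unit vectors and
\begin{equation}\label{eq:h}
\lambda\chi k\le\tfrac12,\qquad \lambda\chi wK>1,\qquad\text{and in case (2),}\quad\lambda\chi wK>2 .
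\end{equation}
Let $N=\lceil(n/L)^{1/d}/h\rceil$. Cut the torus into $N^d\le n$ congruent cubes, called \emph{blocks}, indexed by $z\in(\Z/N\Z)^d$. Each has side at most $hL^{1/d}$ and volume $(1-o(1))\chi L$. Let $V_z$ be the set of vertices in block $z$. Blocks $z,z'$ are \emph{neighbors} if $z'-z\in J$. Vertices in equal or neighboring blocks are mutually visible.

For a labeling $x$ of $V_z$, define
\[
R(z,x)=\min_{i\ne j}\big|\{v\in V_z: x(v)\text{ is a witness for }i,j\}\big| .
\]
Put $m=L^{2/3}$. A block is \emph{rich} if $R(z,\xs)\ge2m$, and \emph{poor} otherwise. Block $0$ is an \emph{initial block}. In case (3) only, so is every block $z$ for which $z-1,\dots,z-K/2$ are all poor. The algorithm can check this, because $R(z,\xs)=|V_z|$ in that case.

\paragraph*{The algorithm}
Both phases score a candidate label $a$ for a vertex $u$ against a labeled set $S$ by
\[
\ell_a(u,S,x)=\sum_{v\in S}\log p_{a,x(v)}(Y_{uv}).
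\]
Ties are broken arbitrarily.

\begin{algorithm}[ht]
\caption{Exact recovery}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Phase I:}
\For{each initial block $z$}
\State Label $V_z$ by a maximizer $\xh$ of $\prod_{u\in V_z}\pi_{x(u)}\prod_{\{u,v\}\subset V_z}p_{x(u),x(v)}(Y_{uv})$ over $x\colon V_z\to Z$.\label{line:map}
\EndFor
\While{some labeled block $z$ with $R(z,\xh)\ge m$ has an unlabeled neighbor $z'$}
\State Label $z'$ by setting $\xh(u)=\argmax_a\ell_a(u,V_z,\xh)$ for all $u\in V_{z'}$.\label{line:prop}
\EndWhile
\State If some block is unlabeled, return \texttt{FAIL}.
\Statex \textbf{Phase II:}
\State Return $\widetilde x$, where $\widetilde x(u)=\argmax_a\ell_a(u,\cN(u),\xh)$ for all $u\in V$.
\end{algorithmic}
\end{algorithm}

\paragraph*{Two Poisson estimates}
Since $\lambda\chi\le1/4$, we have $\pr(|V_z|>2L)\le n^{-2}\,\E e^{|V_z|}\le n^{-2+(e-1)/4}=o(1/n)$. Thus with high probability,
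\begin{equation}\label{eq:size}
|V_z|\le2L\quad\text{for all }z.
\end{equation}
Next, blocks are poor independently, with a common probability $q$. The number of vertices in a block whose label is a witness for $i,j$ is Poisson, with a mean $\mu$ between $(1-o(1))\lambda\chi wL$ and $L$. It is below $2m$ with probability $e^{-\mu}\sum_{s<2m}\mu^s/s!\le e^{1-\mu}L^{2m}$. As $L^{2m}=n^{o(1)}$, we get $q\le n^{-\lambda\chi w+o(1)}$. By \eqref{eq:h},
\begin{equation}\label{eq:q}
q^K=o(1/n),\qquad\text{and in case (2),}\quad q^{K/2}=o(1/n).
\end{equation}

\paragraph*{Running time}
We count a density evaluation as one operation. Keep the newly labeled blocks in a queue, so that each is examined once. Under \eqref{eq:size} there are $O(n)$ vertices, and each is scored at most twice at cost $O(L)$. So everything except Line~\ref{line:map} takes time $O(n\log n)$.

Line~\ref{line:map} costs $O(X^2k^X)$ for a block with $X$ vertices. Here $X$ is Poisson with mean $\mu\le L/(2k)$, so
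\[
\E[X^2k^X]=(k\mu+k^2\mu^2)e^{(k-1)\mu}=o(\sqrt n).
\]
In case (3), a block $z\ne0$ is initial with probability $q^{K/2}=o(n^{-1/2})$, independently of $V_z$. The total cost of Line~\ref{line:map} therefore has expectation $o(n)$ in every case, and is at most $n$ with high probability.

\section{Proof Outline}\label{sec:outline}
\paragraph*{Impossibility}
No estimator can succeed if many labelings are at least as likely as the truth. We find such labelings in well-separated regions. The regions are independent, so we need neither a second moment computation nor a separate treatment of $\lambda\nu_d<1$.

\paragraph*{Achievability: Phase I. Connectivity}
By \eqref{eq:q}, every box with a fixed number of blocks contains fewer than $K$ poor ones. For $d\ge2$, the coordinate slices that avoid them connect all but a few blocks of the box. A component of rich blocks confined to those few would have $K$ poor neighbors, which is too many.

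\paragraph*{Achievability: Phase I. Counting mistakes}
By the uniform bound, Line~\ref{line:map} assigns a wrong law to only $O(L)$ pairs, which forces all but $O(\sqrt L)$ labels to be correct. In Line~\ref{line:prop}, each new mistake assigns a wrong law to about $m$ pairs or more, while the inherited mistakes shift its score by only $O(\sqrt L)=o(m)$. Hence there are $O(L/m)=o(\sqrt L)$ new mistakes, and mistakes do not accumulate.

\paragraph*{Achievability: Phase II. Refinement}
When $I>1$, the true label of every vertex wins by a margin of order $L$ if the other labels are correct. The $O(\sqrt L)$ nearby mistakes cannot overturn this margin.

\section{Discussion and Future Work}\label{sec:disc}
It is conjectured in \cite{GGNW} that the maximum a posteriori (MAP) estimator achieves exact recovery, with no assumption on $P$, when $I>1$ and $d\ge2$. Corollary~\ref{cor} confirms this. Indeed, if some estimator achieves exact recovery, then with high probability the $\Omega_{\pi,P}$-orbit of its output has posterior mass $1-o(1)$. The posterior is constant on this orbit, which has at most $k!$ elements, so every MAP labeling lies in it.

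The same conjecture for $d=1$ and $\lambda>1$ is false, so Assumption~\ref{as:dist} cannot simply be deleted from case (2). Take $\lambda=6/5$ and three equally likely labels, with $P_{ii}=\mathrm{Bern}(0.99)$ and $P_{ij}=\mathrm{Bern}(0.01)$ for $i\ne j$. Then $I=\frac85(1-2\sqrt{0.0099})>1$. However, exchanging two labels is permissible, and the vertices with those labels have intensity $4/5<1$. By Appendix~\ref{app:gap}, recovery is impossible.

We do not determine the threshold for $d=1$ and arbitrary $P$. Nor do we treat the monotone adversary of \cite{GGNW} or the distance-dependent models of \cite{GJ,HOS}. It would be interesting to know whether the uniform bound shortens those proofs too.

\appendix

\section{Proof of Impossibility (Theorem~\ref{thm:imp})}\label{app:imp}
The posterior probability of a labeling $x$ is
\[
Q(x)\ \propto\ \prod_{u\in V}\pi_{x(u)}\prod_{\{u,v\}:\,u\sim v}p_{x(u),x(v)}(Y_{uv}).
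\]
Call $x\ne\xs$ a \emph{rival} if $Q(x)\ge Q(\xs)$. If there are at least $M$ rivals, then $Q(\xs)\le1/M$. Given the data and the output of an estimator, at most $k!$ values of $\xs$ make it succeed, and those with $Q\le1/M$ have total posterior mass at most $k!/M$. Hence for every $M$,
\[
\pr(\text{success})\le k!/M+\pr(\text{there are fewer than $M$ rivals}).
\]
It suffices to show that the number of rivals tends to infinity in probability.

\subsection{Impossibility for $I<1$}
We use Chernoff's theorem \cite{Chernoff}; the appendix of \cite{NS} proves it with no condition on supports. It states that for any probability densities $f,g$,
\begin{equation}\label{eq:chernoff}
\lim_{s\to\infty}\Big(\int\min\{f^{\otimes s},g^{\otimes s}\}\Big)^{1/s}=\inf_{0<t<1}\int f^tg^{1-t}.
\end{equation}
Let $i\ne j$ attain the minimum in \eqref{eq:CH}, and write $D=D_+(\theta_i,\theta_j)$. Define densities $f_a(r,y)=\pi_rp_{ar}(y)$, and let $\beta_s=\int\min\{f_i^{\otimes s},f_j^{\otimes s}\}$, with $\beta_0=1$. By \eqref{eq:chernoff}, $\beta_s^{1/s}\to1-D$. So there are constants $\alpha\ge0$ and $\gamma>0$ with
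\[
\lambda\nu_d(1-\alpha)<1\qquad\text{and}\qquad\beta_s\ge\gamma\alpha^s\quad\text{for all }s\ge0 .
\]
Indeed, if $D<1$, then every $\beta_s$ is positive and we take $\alpha$ slightly below $1-D$. If $D=1$, we take $\alpha=0$ and $\gamma=1$.

Choose $\Theta(n/L)$ unit cubes at mutual distances greater than $2L^{1/d}$. Call a cube \emph{ambiguous} if it contains exactly one vertex $u$, and some change of the label of $u$ alone gives a rival. This depends only on the vertices within distance $L^{1/d}$ of the cube, their labels, and the observations among them. The cubes are therefore ambiguous independently.

A cube contains exactly one vertex $u$ with probability $\lambda e^{-\lambda}$. Given this, $|\cN(u)|$ is Poisson with mean $\mu=\lambda(\nu_dL-1)$. Given also $|\cN(u)|=s$ and $\xs(u)=a$, the pairs $(\xs(v),Y_{uv})$ for $v\in\cN(u)$ have joint density $f_a^{\otimes s}$. Changing the label of $u$ from $i$ to $j$ multiplies $Q$ by $\pi_jf_j^{\otimes s}/(\pi_if_i^{\otimes s})$, and symmetrically from $j$ to $i$. So, given $s$, one of these changes yields a rival with probability at least
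\[
\int\min\{\pi_if_i^{\otimes s},\pi_jf_j^{\otimes s}\}\ge\pi_{\min}\gamma\alpha^s .
\]
Averaging over $s$, a cube is ambiguous with probability at least $\lambda e^{-\lambda}\pi_{\min}\gamma\,e^{-\mu(1-\alpha)}=\Omega(n^{-\lambda\nu_d(1-\alpha)})$. The number of ambiguous cubes is thus binomial with mean tending to infinity, and different cubes give different rivals. This proves (a).\qed

\subsection{Impossibility for $d=1$ and $\lambda<1$}\label{app:gap}
Let $\omega$ be a permissible permutation other than the identity. Call a vertex \emph{movable} if $\omega$ does not fix its label. Movable vertices form a Poisson process of some intensity $\lambda'\in(0,\lambda]$. We use only that $\lambda'<1$.

Take a connected component of the movable vertices under $\sim$, and apply $\omega$ to its labels. Any vertex visible from the component either belongs to it or has a label fixed by $\omega$. So no factor of $Q$ changes, and each component gives a different rival.

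Now take $\lfloor n/(2L)\rfloor$ disjoint arcs of length $2L$. Independently with probability $n^{-\lambda'}(1-n^{-\lambda'})$, an arc has a movable vertex in its right half but none in its left half. The number of such arcs tends to infinity in probability. Their left halves separate their right halves into different components. This proves (b).\qed

\section{Connectivity of the Rich Blocks}\label{app:conn}
\begin{lemma}\label{lem:conn}
In cases \textup{(1)} and \textup{(2)}, with high probability every block has a rich neighbor, and the rich blocks are connected under the neighbor relation.
\end{lemma}
\begin{proof}
In case (2), $J=\{\pm1,\dots,\pm K/2\}$. By \eqref{eq:q}, with high probability no $K/2$ consecutive blocks are all poor, and both claims follow.

Let $d\ge2$. Put $M=\lceil K+K^d/h\rceil$ and consider the boxes $\cB_z=z+\{-M,\dots,M\}^d$. There are at most $n$ of them, each of constant size. By \eqref{eq:q}, with high probability
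\begin{equation}\label{eq:box}
\text{every box contains fewer than $K$ poor blocks.}
\end{equation}
Assume \eqref{eq:box}. Then one of the $K$ neighbors of each block is rich. Also, along any self-avoiding path of unit steps, successive rich blocks are at most $K$ steps apart. It therefore suffices to fix $z$ and connect all rich blocks $z'$ with $\|z'-z\|_\infty\le K$. We regard $\cB=\cB_z$ as a subset of $\Z^d$.

A \emph{slice} of $\cB$ is obtained by fixing one coordinate, and it is \emph{clean} if it has no poor block. Let $U$ be the union of the clean slices. Fewer than $K$ slices in each direction fail to be clean, so $|\cB\setminus U|<K^d$. Each slice is connected, each direction has a clean slice, and slices in different directions intersect. Since $d\ge2$, the set $U$ is connected.

Let $\Gamma$ be the component of $z'$ among the rich blocks of $\cB$. We finish by showing that $\Gamma$ meets $U$. If not, then $|\Gamma|<K^d$. All neighbors of $\Gamma$ are then within $\ell_\infty$-distance $K+K^d/h$ of $z$, and so lie in $\cB$. Let $z^-$ and $z^+$ be the first and last elements of $\Gamma$ in the lexicographic order $\prec$. The blocks
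\[
z^-+\xi\quad(\xi\in J,\ \xi\prec0)\qquad\text{and}\qquad z^++\xi\quad(\xi\in J,\ \xi\succ0)
\]
are $K$ distinct neighbors of $\Gamma$ in $\cB\setminus\Gamma$. They must all be poor, contradicting \eqref{eq:box}.
\end{proof}

\section{Phase I: Proof of Almost Exact Recovery}\label{app:phase1}
For vertex sets $S,T$, let $E(S,T)$ be the set of unordered pairs $\{u,v\}$ with $u\in T$, $v\in S$, and $u\ne v$. For a labeling $x$ of $S\cup T$, define
\begin{align*}
\Lambda(S,T,x)&=\sum_{\{u,v\}\in E(S,T)}\log\frac{p_{\xs(u),\xs(v)}(Y_{uv})}{p_{x(u),x(v)}(Y_{uv})},\\
\Delta(S,T,x)&=\big|\big\{\{u,v\}\in E(S,T):P_{x(u),x(v)}\ne P_{\xs(u),\xs(v)}\big\}\big|.
\end{align*}

\begin{lemma}[Uniform likelihood bound]\label{lem:uniform}
There are constants $c,C>0$ such that with high probability,
\begin{equation}\label{eq:uniform}
\Lambda(S,T,x)\ge c\,\Delta(S,T,x)-CL
\end{equation}
for all equal or neighboring blocks $z,z'$, all $S\subseteq V_z$ and $T\subseteq V_{z'}$, and all $x\colon S\cup T\to Z$.
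\end{lemma}
\begin{proof}
Choose $c>0$ so that $\int\sqrt{p_{ij}p_{ab}}\le e^{-c/2}$ whenever $P_{ij}\ne P_{ab}$. Condition on locations and true labels satisfying \eqref{eq:size}. For fixed $(S,T,x)$, independence of the observations gives
\[
\E e^{-\Lambda/2}=\prod_{\{u,v\}\in E(S,T)}\int\sqrt{p_{\xs(u),\xs(v)}\,p_{x(u),x(v)}}\le e^{-c\Delta/2}.
\]
By Markov's inequality, \eqref{eq:uniform} fails with probability at most $n^{-C/2}$. There are at most $(K+1)n$ choices of $(z,z')$, and for each at most $(k+1)^{4L}$ choices of $(S,T,x)$. Take $C=4+8\log(k+1)$ and apply a union bound.
\end{proof}

Let $\cE$ be the event that \eqref{eq:size} and the conclusion of Lemma~\ref{lem:uniform} hold, and that the number of vertices of each true label in block $0$ is within $L^{2/3}$ of its mean. By Chebyshev's inequality for the last condition, $\pr(\cE)\to1$. On $\cE$, block $0$ has $(1+o(1))\lambda\chi\pi_iL$ vertices of each label $i$, so it is rich. The next two lemmas are deterministic.

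\subsection{Labeling the Initial Blocks}
\begin{lemma}\label{lem:initial}
There is a constant $A\ge1$ with the following property. On $\cE$, there exists $\omega\in\Omega_{\pi,P}$ such that $\xh$ differs from $\omega\circ\xs$ on at most $A\sqrt L$ vertices of each initial block.
\end{lemma}
\begin{proof}
Let $z$ be initial. Comparing $\xh$ with $\xs$ in Line~\ref{line:map} gives $\Lambda(V_z,V_z,\xh)\le2L\log(1/\pi_{\min})$. By \eqref{eq:uniform}, $\Delta(V_z,V_z,\xh)\le C_1L$ for a constant $C_1$.

The \emph{type} of $u$ is $(\xs(u),\xh(u))$. Call a type \emph{frequent} if at least $\tau=\lceil2\sqrt{C_1L}\rceil$ vertices of $V_z$ have it. Two frequent types, equal or not, account for at least $\binom\tau2>C_1L$ pairs of vertices. Hence
\begin{equation}\label{eq:types}
P_{ij}=P_{ab}\qquad\text{whenever $(i,a)$ and $(j,b)$ are frequent.}
\end{equation}
At most $k^2\tau=O(\sqrt L)$ vertices have an infrequent type. So it suffices to find $\omega\in\Omega_{\pi,P}$ such that every frequent type has the form $(i,\omega(i))$.

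In case (3), a frequent type $(i,a)$ has $P_{ii}=P_{aa}$, so $a=i$. The identity works for all initial blocks.

In cases (1) and (2), the only initial block is $0$, where each true label occurs $\Theta(L)$ times. For each $i$, choose $\omega(i)$ so that $(i,\omega(i))$ is frequent. By \eqref{eq:types}, $P_{\omega(i),\omega(j)}=P_{ij}$ for all $i,j$. The rows of $P$ are distinct, so $\omega$ is injective, and hence a permutation. If $(i,a)$ is frequent, then $P_{a,\omega(j)}=P_{ij}=P_{\omega(i),\omega(j)}$ for all $j$. Rows $a$ and $\omega(i)$ thus coincide, and $a=\omega(i)$.

It remains to check that $\omega$ preserves $\pi$. The labelings $\omega^{-1}\circ\xh$ and $\xh$ have the same likelihood, so optimality in Line~\ref{line:map} gives $\sum_{u\in V_0}\log(\pi_{\omega^{-1}(\xh(u))}/\pi_{\xh(u)})\le0$. A fraction $\pi_i+o(1)$ of $V_0$ has $\xh(u)=\omega(i)$. Dividing by $|V_0|$ yields
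\[
\sum_i\pi_i\log\frac{\pi_i}{\pi_{\omega(i)}}\le o(1).
\]
The left side is a Kullback--Leibler divergence, and it takes one of at most $k!$ fixed values. For large $n$ it must be zero, so $\pi_{\omega(i)}=\pi_i$ for all $i$.
\end{proof}

Fix this $\omega$, put $\xo=\omega\circ\xs$, and call $u$ a \emph{mistake} if $\xh(u)\ne\xo(u)$. Since $\omega$ is permissible, replacing $\xs$ by $\xo$ changes none of $\Lambda$, $\Delta$, and $R(z,\xs)$.

\subsection{Propagating Labels Among Blocks}
\begin{lemma}\label{lem:prop}
On $\cE$, if Line~\ref{line:prop} labels $z'$ from a block $z$ with at most $A\sqrt L$ mistakes, then $z'$ also has at most $A\sqrt L$ mistakes.
\end{lemma}
\begin{proof}
Let $S$ be the set of non-mistakes in $V_z$, and $T$ the set of mistakes in $V_{z'}$. Fix $u\in T$, and write $i=\xo(u)$ and $j=\xh(u)$. The algorithm chose $j$, so $\ell_i(u,V_z,\xh)-\ell_j(u,V_z,\xh)\le0$. By Assumption~\ref{as:bdd}, deleting the terms with $v\notin S$ gives
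\[
\sum_{v\in S}\log\frac{p_{i,\xo(v)}(Y_{uv})}{p_{j,\xh(v)}(Y_{uv})}\le\eta A\sqrt L .
\]
Since $R(z,\xh)\ge m$, at least $m-A\sqrt L\ge m/2$ vertices $v\in S$ carry a witness for $i,j$. Each such pair $\{u,v\}$ is counted by $\Delta(S,T,\xh)$. Summing over $u\in T$ and applying \eqref{eq:uniform}, we obtain
\[
\tfrac12cm|T|-CL\ \le\ \Lambda(S,T,\xh)\ \le\ \eta A\sqrt L\,|T| .
\]
As $\sqrt L=o(m)$, it follows that $|T|\le4CL/(cm)=O(L^{1/3})$, which is below $A\sqrt L$.
\end{proof}

\begin{proposition}\label{prop:phase1}
With high probability, Phase I labels every block, with at most $A\sqrt L$ mistakes in each.
\end{proposition}
\begin{proof}
On $\cE$, Lemmas~\ref{lem:initial} and~\ref{lem:prop} give the bound for every labeled block, by induction. A labeled rich block then has $R(z,\xh)\ge2m-A\sqrt L\ge m$, so all its neighbors are labeled when the loop ends. Block $0$ is rich and labeled. In cases (1) and (2), Lemma~\ref{lem:conn} now shows that every block is labeled. In case (3), blocks $1,\dots,K/2$ are neighbors of block $0$, and each later block is initial or has a rich neighbor of smaller index. Induction on the index completes the proof.
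\end{proof}

\section{Proof of Exact Recovery}\label{app:exact}
Write $\ell_a(u,x)=\ell_a(u,\cN(u),x)$, and let $\varepsilon=(I-1)/2$.
\begin{lemma}\label{lem:margin}
With high probability, $\ell_{\xs(u)}(u,\xs)-\ell_j(u,\xs)>\varepsilon L$ for all $u\in V$ and all $j\ne\xs(u)$.
\end{lemma}
\begin{proof}
By the Mecke equation \cite[Theorem 4.1]{LP} and translation invariance, the expected number of vertices violating the claim is $\lambda n$ times the probability that a vertex $u$ added at the origin violates it. Given $\xs(u)=i$, the difference $X=\ell_i(u,\xs)-\ell_j(u,\xs)$ is a sum of a $\mathrm{Poisson}(\lambda\nu_dL)$ number of i.i.d.\ terms. Thus for $0<t<1$,
\[
\E e^{-tX}=\exp\Big(-\lambda\nu_dL\Big(1-\sum_r\pi_r\int p_{ir}^{1-t}p_{jr}^{\,t}\Big)\Big).
\]
Markov's inequality gives $\pr(X\le\varepsilon L)\le n^{\varepsilon}\inf_t\E e^{-tX}\le n^{\varepsilon-I}=n^{-1-\varepsilon}$. The expected number of violating vertices is therefore at most $\lambda kn^{-\varepsilon}=o(1)$.
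\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
Assume the conclusions of Proposition~\ref{prop:phase1} and Lemma~\ref{lem:margin}. Since $\ell_{\omega(a)}(u,\xo)=\ell_a(u,\xs)$, the label $\xo(u)$ maximizes $a\mapsto\ell_a(u,\xo)$ by a margin of $\varepsilon L$. Each $\cN(u)$ meets $O(1)$ blocks, so it contains $O(\sqrt L)$ mistakes. By Assumption~\ref{as:bdd}, $|\ell_a(u,\xh)-\ell_a(u,\xo)|=O(\sqrt L)$ for all $a$ and $u$. Hence $\widetilde x=\xo=\omega\circ\xs$. The running time was bounded in Section~\ref{sec:alg}.
\end{proof}

\section{Exact Recovery for Unbounded Likelihood Ratios}\label{app:general}
\begin{proof}[Proof of Corollary~\ref{cor}]
Let $\bar p=k^{-2}\sum_{a,b}p_{ab}$ and $0<\delta<1$. Independently with probability $\delta$, replace each observation by a fresh sample from $\bar p$. This requires no knowledge of the labels, and it produces a GHCM with densities
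\[
p'_{ij}=(1-\delta)p_{ij}+\delta\bar p .
\]
Since $\delta\bar p\le p'_{ij}\le k^2\bar p$, the new model satisfies Assumption~\ref{as:bdd}. Two new laws are equal exactly when the original laws are, so $\Omega_{\pi,P}$ and Assumptions~\ref{as:dist} and~\ref{as:strong} are unaffected.

For each $i\ne j$, fix $t\in(0,1)$ with $\lambda\nu_d\big(1-\sum_r\pi_r\int p_{ir}^{\,t}p_{jr}^{1-t}\big)>1$. By dominated convergence, with dominating function $k^2\bar p$, these inequalities persist for $p'$ when $\delta$ is a small enough constant. Theorem~\ref{thm:ach} then applies to the new model.
\end{proof}

\end{document}
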